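# A Fixed-Penalty Augmented Lagrangian Method with R-Superlinear Convergence under Second-Order Sufficiency in C²-Cone Reducible Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a safeguarded augmented Lagrangian method for C²-cone reducible problems. The penalty parameter is fixed and sufficiently large, the subproblems are solved exactly in a ball around the solution, and the multiplier estimates come from auxiliary convex programs. We assume the second-order sufficient condition at one Lagrange multiplier in the safeguarding set. No constraint qualification, error bound, strict complementarity, or good initial multiplier is required. Accuracy $\varepsilon$ is then reached after $o(\log(1/\varepsilon))$ subproblems. For nonlinear, second-order cone, and semidefinite programs with locally Lipschitz second derivatives and a semialgebraic safeguarding set, $O(\log\log(1/\varepsilon))$ subproblems suffice. The method uses a mapping that contains a reduction of the constraint set. This mapping is explicit for the three classes just named, and it can be omitted from the first result under the strict Robinson condition.

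**Keywords.** Augmented Lagrangian method, superlinear convergence, fixed penalty parameter, C²-cone reducible sets, nonunique multipliers, semidefinite programming, second-order cone programming.

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{P}$$

in which $f:X\to\mathbb R$ and $G:X\to H$ are of class $C^2$, the Euclidean spaces $X$ and $H$ have finite dimension, and $K\subseteq H$ is nonempty, closed, and convex. The set $K$ will be C²-cone reducible at the solution (Definition 2.1). Equality, inequality, second-order cone, and semidefiniteness constraints all have this property.

The local theory of the augmented Lagrangian method (ALM) is mostly a theory of linear convergence. For nonlinear programs, Fernández and Solodov [6] obtained a linear rate from the second-order sufficient condition (SOSC) alone, given a good initial multiplier. Sun, Sun, and Zhang [17] treated semidefinite programs under strong SOSC and nondegeneracy. Our starting point is the main theorem of Kanzow and Steck [11, Thm. 4.2]. It assumes SOSC and the strict Robinson condition (SRC), allows any initial multiplier, and gives a rate proportional to $1/\rho_k$ with bounded penalty parameters $\rho_k$. Later work replaced SRC by calmness-type conditions on the multipliers [7, 8, 19]; in particular, Hang and Sarabi [8] cover composite problems with nonunique multipliers. Rockafellar [14] developed another approach based on strong variational sufficiency.

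In these results, the rate becomes superlinear only if $\rho_k\to\infty$. For the classical update this is unavoidable: on $\min x^2/2$ s.t. $x=0$, it gives $\lambda^{k+1}=\lambda^k/(1+\rho_k)$. Superlinear convergence with a fixed penalty is known for Newton-type multiplier updates [1]. For conic programs it was proved by Chen, Zhu, and Zhao [5], whose update uses second derivatives and whose hypotheses are verified under nondegeneracy and strong SOSC.

This paper removes SRC from the setting of [11], puts no condition on the multiplier set in its place, and improves the rate from linear to R-superlinear. We keep the subproblem and the multiplier formula of [11], hold the penalty parameter fixed, and use the freedom to choose the multiplier estimate in a safeguarding set $B$. Suppose that SOSC holds at *one* multiplier in $B$ and that, as in [11], the penalty parameter is large and the subproblems are minimized in a ball around the solution. Counting every subproblem, Theorem 4.7 shows that accuracy $\varepsilon$ in the primal variable and the KKT residual costs

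- $o(\log(1/\varepsilon))$ subproblems for $C^2$ data;
- $O(\log\log(1/\varepsilon))$ subproblems if the data and the reduction have Lipschitz second derivatives and the reduced cone and $B$ are semialgebraic.

The classical update can need $\Omega(1/\varepsilon)$ subproblems under the same hypotheses (Example 5.2). To our knowledge, the literature contains no superlinear fixed-penalty result for (P) in which the Lipschitzian KKT error bound may fail. The price is an auxiliary convex program between consecutive subproblems, which requires no further evaluations of $f$ or $G$. It is built from a *lifting* of $K$ (Definition 3.1), which we give explicitly for the standard cones.

Several ingredients have earlier sources. Jacobson and Oksman [9] read Euler's identity for homogeneous functions as a linear equation for the unknown minimizer and optimal value. Charisopoulos and Davis [4] derived superlinear convergence from bundles of approximate equations, assuming sharp growth and a known optimal value. We select points as in Kelley's method [12], recenter with inscribed ellipsoids as in [18], and count steps by a volume argument in the spirit of cutting-plane theory and of the eluder dimension [15]. The new ingredient is an Euler-type relation with a sign-constrained correction term (Lemma 4.3), which remains accurate without an error bound.

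Section 2 collects the second-order tools. Section 3 describes the method and Section 4 analyzes it. Section 5 treats semidefinite and second-order cone programs, and Section 6 discusses the limits of the result.

**Notation:** We write $P_S$ for the projection onto a closed convex set $S$, and $\mathcal T_S$, $\mathcal N_S$ for its tangent and normal cones. The polar of a cone $C$ is $C^\circ$, and $B_r(x)$ is a closed ball. Product spaces carry the Euclidean norm, and $m:=\dim H\ge1$. Derivatives of Lagrange functions are taken with respect to $x$.

## 2 Preliminaries

Fix a feasible point $\bar x$ and put $\bar y:=G(\bar x)$.

**Definition 2.1.** A *reduction* of $K$ at $\bar y$ consists of a pointed closed convex cone $C$ in a Euclidean space $Z$ and a $C^2$ mapping $\Xi$ from a neighborhood of $\bar y$ to $Z$ such that $\Xi(\bar y)=0$, $\Xi'(\bar y)$ is onto, and $K$ coincides with $\Xi^{-1}(C)$ near $\bar y$. If a reduction exists, $K$ is *C²-cone reducible* at $\bar y$.

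Let a reduction be given. For $y\in K$ near $\bar y$, the chain rule yields (cf. [3, Sect. 3.4.4])

$$\mathcal T_K(\bar y)=\Xi'(\bar y)^{-1}(C),\qquad \mathcal N_K(y)=\Xi'(y)^*\big(C^\circ\cap\Xi(y)^\perp\big). \tag{1}$$

For $\lambda\in\mathcal N_K(y)$, let $\mu(y,\lambda)$ be the unique $\mu$ with $\Xi'(y)^*\mu=\lambda$. If $\hat\lambda\in\mathcal N_K(\bar y)$ and $\hat\mu=\mu(\bar y,\hat\lambda)$, then $\Xi'(y)^*(\mu-\hat\mu)=\lambda-\hat\lambda+(\Xi'(\bar y)-\Xi'(y))^*\hat\mu$. Since $\Xi'(y)^*$ is uniformly injective near $\bar y$, there is a constant $c$ with

$$\|\mu(y,\lambda)-\mu(\bar y,\hat\lambda)\|\le c\big(\|\lambda-\hat\lambda\|+\|\hat\lambda\|\,\|y-\bar y\|\big). \tag{2}$$

### 2.1 KKT and Second-Order Conditions

With $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, the multiplier set and the KKT residual are

$$\mathcal M:=\{\lambda\in\mathcal N_K(\bar y):\mathcal L'(\bar x,\lambda)=0\},\qquad R(x,\lambda):=\|\mathcal L'(x,\lambda)\|+\|G(x)-P_K(G(x)+\lambda)\|.$$

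A direction $d$ is *critical* if $G'(\bar x)d\in\mathcal T_K(\bar y)$ and $f'(\bar x)d\le0$. For $\lambda\in\mathcal M$, put

$$q_\lambda(d):=\mathcal L''(\bar x,\lambda)(d,d)+\big\langle\mu(\bar y,\lambda),\Xi''(\bar y)(G'(\bar x)d,G'(\bar x)d)\big\rangle .$$

This expression is affine in $\lambda$. On critical directions, the second summand is the usual curvature term of $K$ and does not depend on the reduction [3, Sect. 3.4.4].

**Definition 2.2.** *SOSC holds at* $\lambda\in\mathcal M$ if $q_\lambda(d)>0$ for all critical $d\ne0$. We write $\mathcal M_+$ for the closed convex set of those $\lambda\in\mathcal M$ with $q_\lambda(d)\ge0$ for all critical $d$.

The multipliers satisfying SOSC form a relatively open subset of $\mathcal M$. The definition in [11] lets the multiplier depend on $d$. It agrees with ours when $\mathcal M$ is a singleton, as is the case under SRC, that is, when

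$$G'(\bar x)X+\big(\mathcal T_K(\bar y)\cap\bar\lambda^\perp\big)=H$$

for some $\bar\lambda\in\mathcal M$. By [11, Thm. 2.7], SOSC and SRC imply $\mathcal M=\{\bar\lambda\}$ and

$$\|x-\bar x\|+\|\lambda-\bar\lambda\|\le cR(x,\lambda) \tag{3}$$

whenever $x$ is near $\bar x$ and $R(x,\lambda)$ is small. We use (3) only in Corollary 4.8.

### 2.2 Second-Order Estimates

For small $z=(d,u)\in X\times H$, write $x=\bar x+d$ and $s=G(x)-u$, and define

$$\ell_\mu(z):=f(x)+\langle\mu,\Xi(s)\rangle,\qquad Q_\mu(z):=\ell_\mu''(0)(z,z).$$

Note that $\ell_\mu(0)=f(\bar x)$ for all $\mu$. Let $\hat\lambda\in\mathcal M$ and $\hat\mu=\mu(\bar y,\hat\lambda)$. Then $\ell_{\hat\mu}'(0)z=-\langle\hat\lambda,u\rangle$ and $Q_{\hat\mu}(d,0)=q_{\hat\lambda}(d)$. Taylor expansion at $0$ gives

$$f(x)-f(\bar x)+\langle\hat\lambda,u\rangle+\langle\hat\mu,\Xi(s)\rangle=\tfrac12Q_{\hat\mu}(z)+r_1. \tag{4}$$

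Next, suppose that $s\in K$, $\lambda\in\mathcal N_K(s)$, and $\mathcal L'(x,\lambda)=0$, and let $\mu=\mu(s,\lambda)$. Then $\ell_\mu(z)=f(x)$ and $\ell_\mu'(z)z=-\langle\lambda,u\rangle$. Expanding at $z$ and evaluating at $0$ gives

$$f(x)-f(\bar x)+\langle\lambda,u\rangle=-\tfrac12Q_\mu(z)+r_2. \tag{5}$$

If $\mu$ and $\hat\mu$ range over a fixed bounded set, then

$$|r_1|,\ |r_2|\le\tfrac12\,\omega(\|z\|)\,\|z\|^2, \tag{6}$$

where $\omega(t)$ is the supremum of $\|\ell_\mu''(z)-\ell_\mu''(0)\|$ over that set and over $\|z\|\le t$. The function $\omega$ is nondecreasing and tends to $0$ with $t$. If $f''$, $G''$, and $\Xi''$ are locally Lipschitz, then $\omega(t)=O(t)$.

The next lemma is a uniform version of a familiar consequence of SOSC; see [6, 8] for related growth estimates.

**Lemma 2.3.** *Let $\Lambda\subseteq\mathcal M$ be nonempty and compact, with SOSC at each of its points. Then there are $a,b,\delta_1>0$ such that*

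$$Q_\mu(z)-\langle\mu,\Xi(s)\rangle\ge a\|z\|^2-b\|u\|^2$$

*whenever $\|z\|\le\delta_1$, $s\in K$, $\mu\in C^\circ$, and $\operatorname{dist}(\mu,\mu(\bar y,\Lambda))\le\delta_1$.*

*Proof.* Otherwise there are nonzero $z_j\to0$ with $s_j\in K$, and $\mu_j\in C^\circ$ converging to $\hat\mu=\mu(\bar y,\hat\lambda)$ for some $\hat\lambda\in\Lambda$, such that

$$Q_{\mu_j}(z_j)-\langle\mu_j,\Xi(s_j)\rangle<\|z_j\|^2/j-j\|u_j\|^2 .$$

Here $-\langle\mu_j,\Xi(s_j)\rangle\ge0$ and $Q_{\mu_j}(z_j)=O(\|z_j\|^2)$. Hence $u_j=o(\|z_j\|)$ and $\langle\mu_j,\Xi(s_j)\rangle=O(\|z_j\|^2)$. Along a subsequence, $z_j/\|z_j\|\to(d,0)$ with $\|d\|=1$, and $q_{\hat\lambda}(d)\le0$.

Moreover, $\Xi(s_j)/\|z_j\|\to h:=\Xi'(\bar y)G'(\bar x)d$, so $h\in C$ and $f'(\bar x)d=-\langle\hat\mu,h\rangle=0$. Thus $d$ is critical, contradicting SOSC at $\hat\lambda$. □

## 3 The Augmented Lagrangian Method

Fix $\rho>0$ and a nonempty compact convex set $B\subseteq H$, and let

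$$\mathcal L_\rho(x,w):=f(x)+\frac\rho2\operatorname{dist}^2\Big(G(x)+\frac w\rho,\,K\Big).$$

The method maintains a compact convex set $W\subseteq B$, initially $W=B$. A *multiplier step at* $w\in B$ computes a minimizer $x$ of $\mathcal L_\rho(\cdot,w)$, sets

$$s:=P_K\Big(G(x)+\frac w\rho\Big),\quad u:=G(x)-s,\quad\lambda:=w+\rho u,\quad v:=f(x)+\langle w,u\rangle+\frac\rho2\|u\|^2, \tag{7}$$

and updates

$$W\leftarrow W\cap\Big\{\nu:\langle\nu-w,u\rangle\ge\frac\rho4\|u\|^2\Big\}. \tag{8}$$

Apart from (8), this is one iteration of [11, Alg. 3.1] with a constant penalty parameter. We have $\lambda\in\mathcal N_K(s)$ and $\mathcal L'(x,\lambda)=\mathcal L_\rho'(x,w)=0$. The mapping $y\mapsto y-P_K(y+\lambda)$ is nonexpansive and vanishes at $s$. As in [11], it follows that

$$R(x,\lambda)\le\|u\|. \tag{9}$$

The choice of $w$ uses the following information about $K$.

**Definition 3.1.** A *lifting* of $K$ is a mapping $\psi:K\to D$, bounded on bounded sets, into a closed convex cone $D$ in a Euclidean space $E$. It is *complete at* $\bar y$ if there are a reduction $(\Xi,C)$ at $\bar y$ and a linear map $T:E\to Z$ such that $T(D)\subseteq C$ and $\Xi=T\circ\psi$ on $K$ near $\bar y$.

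The algorithm uses $\psi$ and $D$, but not $T$, $\Xi$, or $\bar y$. Any reduction, restricted to a small neighborhood and extended by zero, is a complete lifting. For the standard cones, Section 5 gives a single lifting that is complete at every point.

We shall see that a multiplier step near a suitable multiplier $\hat\lambda$ satisfies

$$\langle\hat\lambda-w,u\rangle+\langle\hat\zeta,\psi(s)\rangle\approx2\,(f(\bar x)-v)$$

with some $\hat\zeta\in D^\circ$. This relation is linear in the unknown triple $(\hat\lambda,\hat\zeta,f(\bar x))$, which lies in a space of dimension $p:=m+\dim E+1$. The following routine imposes it with a relative tolerance.

**Algorithm 3.2 (Cycle with anchor $\xi\in H$, parameter $t\in(0,1)$, and target $\varepsilon>0$).**

(C.0) Set $w:=P_W(\xi)$ and $\Theta:=\{(\nu,\zeta,\varphi)\in H\times D^\circ\times\mathbb R:\ \|\nu-w\|\le t^2,\ \|\zeta\|\le1/t\}$.

(C.1) Perform a multiplier step at $w$. If $\|u\|\le\varepsilon$, the cycle *succeeds* and returns $(x,\lambda,\|u\|)$.

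(C.2) Add to $\Theta$ the constraints $\nu\in W$ and

$$\varphi-v\ge\frac\rho4\|u\|^2,\qquad\big|\langle\nu-w,u\rangle+\langle\zeta,\psi(s)\rangle-2(\varphi-v)\big|\le\frac t{2p}(\varphi-v). \tag{10}$$

If $\Theta=\emptyset$, the cycle *fails*.

(C.3) Choose $(\nu,\zeta,\varphi)\in\Theta$ with maximal $\varphi$, set $w:=\nu$, and go to (C.1).

The conditions (10) are three linear inequalities. Since $\langle\zeta,\psi(s)\rangle\le0$, those of the first step imply $0\le\varphi-v\le\|u\|$. Thus (C.3) maximizes a linear function over a compact convex set.

The outer iteration tries to square the residual with a cycle anchored at the current multiplier. If this fails, it moves the anchor to the center of $W$.

**Algorithm 3.3 (Fixed-penalty augmented Lagrangian method).**

(S.0) Perform a multiplier step at any $w\in B$. Set $(x^0,\lambda^0,V_0):=(x,\lambda,\|u\|)$, $n:=1$, and $k:=0$.

(S.1) If $V_k=0$, stop. Otherwise set $\varepsilon_k:=\min\{V_k,1/2\}^2$ and $t_k:=\varepsilon_k^{1/n}$.

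(S.2) If $\operatorname{dist}(\lambda^k,W)\le t_k^2$, run a cycle with data $(\lambda^k,t_k,\varepsilon_k)$, and go to (S.4) if it succeeds.

(S.3) Set $n\leftarrow n+1$. Let $\{\xi+\sum_{i=1}^m\gamma_ie_i:\sum_i\gamma_i^2\le1\}$ be the ellipsoid of maximal volume in $W$, relative to the affine hull of $W$ (some $e_i$ may vanish). Perform multiplier steps at the $2m$ points $\xi\pm e_i$. Then run cycles with data $(\xi,\varepsilon_k^{1/2^i},\varepsilon_k)$ for $i=0,1,2,\dots$ until one succeeds.

(S.4) Let $(x^{k+1},\lambda^{k+1},V_{k+1})$ be the output of the successful cycle. Set $k\leftarrow k+1$ and go to (S.1).

## 4 Local Convergence Analysis

**Assumption 4.1.** The lifting $\psi$ is complete at $\bar y$, with associated $\Xi$, $C$, and $T$, and SOSC holds at some $\bar\lambda\in\mathcal M\cap B$.

This assumption is in force up to and including Theorem 4.7. SOSC may fail at other multipliers in $B$, so we single out a set on which it holds. Put

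$$\alpha:=\frac1{1+m^{3/2}},\qquad\Lambda_0:=\alpha\bar\lambda+(1-\alpha)(\mathcal M_+\cap B).$$

This is a compact subset of $\mathcal M\cap B$ containing $\bar\lambda$. SOSC holds on $\Lambda_0$ because $q_\lambda$ is affine in $\lambda$. Hence there is $\delta>0$ such that SOSC holds on

$$\Lambda:=\{\lambda\in\mathcal M\cap B:\operatorname{dist}(\lambda,\Lambda_0)\le\delta\}.$$

Let $a,b,\delta_1$ be given by Lemma 2.3 for this set. Define $\omega$ using all $\mu$ within distance $1$ of $\mu(\bar y,\mathcal M\cap B)$. We decrease $\delta_1$ so that $\delta_1\le1$, $\omega(\delta_1)\le a/2$, and all local properties of $\Xi$ and $\psi$ apply at $s$ when $\|z\|\le\delta_1$. For a multiplier step, $z$ always means $(x-\bar x,u)$.

**Lemma 4.2.** *For every $r\in(0,\delta_1/2]$ there is $\bar\rho>0$ with the following property. If $\rho\ge\bar\rho$ and $w\in B$, then every minimizer $x$ of $\mathcal L_\rho(\cdot,w)$ over $B_r(\bar x)$ is an interior point of that ball, and the quantities (7) satisfy*

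$$\frac a4\|z\|^2+\frac\rho4\|u\|^2\le\langle\hat\lambda-w,u\rangle\qquad\text{for all }\hat\lambda\in\Lambda. \tag{11}$$

*In particular,*

$$\rho\|u\|\le4\|w-\hat\lambda\|,\qquad\|z\|\le\frac4{\sqrt{a\rho}}\|w-\hat\lambda\|,\qquad\|z\|^2\le\frac4a\operatorname{diam}(B)\,\|u\|. \tag{12}$$

*Proof.* By the definition of the distance to $K$,

$$v=\min\Big\{f(x')+\langle w,u'\rangle+\frac\rho2\|u'\|^2:\ x'\in B_r(\bar x),\ G(x')-u'\in K\Big\}\le f(\bar x). \tag{13}$$

Since $f$ is bounded on the ball and $B$ is bounded, this gives $\|u\|\le\delta_1/2$ for large $\rho$, uniformly in $w$. Thus $\|z\|\le\delta_1$. Let $\hat\mu=\mu(\bar y,\hat\lambda)$. Using (4), (6), $\langle\hat\mu,\Xi(s)\rangle\le0$, and Lemma 2.3, we obtain

$$f(x)-f(\bar x)+\langle\hat\lambda,u\rangle\ge\tfrac12\big(Q_{\hat\mu}(z)-\langle\hat\mu,\Xi(s)\rangle\big)-\frac a4\|z\|^2\ge\frac a4\|z\|^2-\frac b2\|u\|^2 .$$

Together with $v\le f(\bar x)$, this proves (11) for $\rho\ge2b$. The Cauchy–Schwarz inequality gives (12), whose second estimate shows that $\|x-\bar x\|<r$ for large $\rho$. □

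From now on, fix such an $r$ and some $\rho\ge\bar\rho$. Following [11], we assume that every multiplier step uses one of the minimizers from Lemma 4.2. They need not be unique. By (8) and (11),

$$\Lambda\subseteq W\quad\text{at all times.} \tag{14}$$

We can now justify the constraints (10).

**Lemma 4.3.** *There are $c_0,\delta_2>0$ with the following property. Let $\hat\lambda\in\Lambda$ and $\hat\zeta:=T^*\mu(\bar y,\hat\lambda)$. Then $\hat\zeta\in D^\circ$, and every multiplier step with $\|w-\hat\lambda\|\le\delta_2$ satisfies, with $g:=f(\bar x)-v$,*

$$g\ge\frac\rho4\|u\|^2,\qquad\big|\langle\hat\lambda-w,u\rangle+\langle\hat\zeta,\psi(s)\rangle-2g\big|\le c_0\big(\|w-\hat\lambda\|+\omega(\|z\|)\big)\,g.$$

*Proof.* Let $\hat\mu=\mu(\bar y,\hat\lambda)$ and $\mu=\mu(s,\lambda)$. Completeness of the lifting gives $\hat\zeta\in D^\circ$ and $\langle\hat\zeta,\psi(s)\rangle=\langle\hat\mu,\Xi(s)\rangle$.

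By (2) and (12), $\|\mu-\hat\mu\|=O(\|w-\hat\lambda\|)$, uniformly in $\hat\lambda$. For small $\delta_2$, Lemma 2.3 therefore applies to $\mu$. Since $\langle\mu,\Xi(s)\rangle=0$, it yields $Q_\mu(z)\ge a\|z\|^2-b\|u\|^2$. From $v=f(x)+\langle\lambda,u\rangle-\frac\rho2\|u\|^2$ and (5), we get

$$g=\tfrac12Q_\mu(z)-r_2+\frac\rho2\|u\|^2\ge\frac a4\|z\|^2+\frac\rho4\|u\|^2. \tag{15}$$

Also $2v=2f(x)+\langle\lambda+w,u\rangle$. Adding (4) and (5) thus gives

$$\langle\hat\lambda-w,u\rangle+\langle\hat\mu,\Xi(s)\rangle-2g=\tfrac12\big(Q_{\hat\mu}(z)-Q_\mu(z)\big)+r_1+r_2. \tag{16}$$

The right-hand side is $O(\|w-\hat\lambda\|+\omega(\|z\|))\,\|z\|^2$, and $\|z\|^2\le4g/a$ by (15). □

The next lemma concerns all multiplier steps, including those of failed cycles.

**Lemma 4.4.** *If Algorithm 3.3 performs infinitely many multiplier steps, numbered by $j$, then $z_j\to0$ and $\operatorname{dist}(w_j,\mathcal M_+\cap B)\to0$.*

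*Proof.* Every step of a cycle is taken at a point of the current set $W$. The $2m$ points in (S.3) belong to $W$ when they are computed. Hence, for $l\ge j+2m$, the point $w_l$ satisfies the cut (8) of step $j$, and so $\|w_l-w_j\|\ge\rho\|u_j\|/4$. Compactness of $B$ forces $u_j\to0$, and (12) gives $z_j\to0$.

Let $w$ be an accumulation point of $\{w_j\}$. Passing to the limit in $\mathcal L'(x_j,\lambda_j)=0$ and $\lambda_j\in\mathcal N_K(s_j)$ gives $w\in\mathcal M\cap B$. Since $v_j\to f(\bar x)$, (13) yields

$$f(\bar x)\le f(x')+\langle w,u'\rangle+\frac\rho2\|u'\|^2\quad\text{if }x'\in B_r(\bar x)\text{ and }G(x')-u'\in K. \tag{17}$$

Let $d$ be critical and $h:=\Xi'(\bar y)G'(\bar x)d\in C$. Then $0\ge\langle\mu(\bar y,w),h\rangle=-f'(\bar x)d\ge0$. We have $\Xi(G(\bar x+\tau d))=\tau h+O(\tau^2)$, and $\Xi'(\bar y)$ is onto. Hence, for small $\tau>0$, there is $u_\tau=O(\tau^2)$ with $\Xi(G(\bar x+\tau d)-u_\tau)=\tau h\in C$. Inserting $(\bar x+\tau d,u_\tau)$ into (17) and using (4), we find $0\le\frac12\tau^2q_w(d)+o(\tau^2)$. Thus $w\in\mathcal M_+$. □

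We next bound the length of a cycle, whether it succeeds or fails.

**Lemma 4.5.** *There is $c_1>0$ such that every cycle with $\varepsilon\le1/4$ and $\varepsilon\le t<1$ ends after at most $c_1\log(1/\varepsilon)/\log(1/t)$ multiplier steps.*

*Proof.* We first record a geometric fact. Let $S=-S$ be a convex body in a $p$-dimensional Euclidean space, and let $A$ be a linear functional with $|A(h)|\ge1$ for some $h\in S$. Then, for $\tau>0$,

$$\operatorname{vol}\big(S\cap\{|A|\le\tau\}\big)\le p\,\tau\operatorname{vol}(S). \tag{18}$$

Indeed, by Brunn's theorem [16], the section $S\cap\ker A$ has the largest $(p-1)$-volume, say $\sigma$, among all parallel sections. The left-hand side is therefore at most $2\tau\sigma/\|A\|$. The double cone over this section with vertices $\pm h$ lies in $S$ and has volume at least $2\sigma/(p\|A\|)$. This proves (18).

Choose $\kappa$ such that $\|u\|+\|\psi(s)\|+4\le\kappa$ for all multiplier steps. Suppose that steps $1,\dots,J$ of the cycle all reach (C.3), and let $\theta_j=(\nu_j,\zeta_j,\varphi_j)$ be the point chosen after step $j$. The sets $\Theta$ are nested, so $\varphi_j$ is nonincreasing. After the first step, their diameter is at most $2t^2+2/t+\|u_1\|\le\kappa/t$.

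For $2\le j\le J$, define

$$F_j(\nu,\zeta,\varphi):=\langle\nu-w_j,u_j\rangle+\langle\zeta,\psi(s_j)\rangle-2(\varphi-v_j),\qquad g_j:=\varphi_{j-1}-v_j .$$

By (10) and $\|u_j\|>\varepsilon$, we have $g_j\ge\varphi_j-v_j\ge\rho\varepsilon^2/4$, and

$$|F_j(\theta_l)|\le\frac t{2p}\,g_j\qquad(j\le l\le J).$$

On the other hand, $w_j=\nu_{j-1}$ and $\langle\zeta_{j-1},\psi(s_j)\rangle\le0$, so that

$$F_j(\theta_{j-1})\le-2g_j .$$

Let $A_j$ be the linear part of $F_j/g_j$, and put $h_l:=\theta_l-\theta_J$. We have shown that

$$\|A_j\|\le\frac{4\kappa}{\rho\varepsilon^2},\qquad|A_j(h_l)|\le\frac tp\quad(j\le l\le J),\qquad|A_j(h_{j-1})|\ge1 .$$

Consider the symmetric convex bodies

$$S_j:=\{h:\ \|h\|\le\kappa/t,\ \ |A_i(h)|\le t/p\ \text{ for }2\le i\le j\}.$$

Since $h_{j-1}\in S_{j-1}$, (18) gives $\operatorname{vol}(S_j)\le t\operatorname{vol}(S_{j-1})$.

The bound on $\|A_j\|$ shows that $S_J$ contains the ball $S_1$ scaled by $\min\{1,\rho t^2\varepsilon^2/(4p\kappa^2)\}$. Because $t\ge\varepsilon$ and $\varepsilon\le1/4$, this factor is at least $\varepsilon^{\kappa'}$, where $\kappa'$ depends only on $\rho$, $p$, and $\kappa$. Comparing volumes gives $t^{J-1}\ge\varepsilon^{\kappa'p}$. The cycle therefore has at most $2+\kappa'p\log(1/\varepsilon)/\log(1/t)$ steps, and we may take $c_1:=2+\kappa'p$. □

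**Lemma 4.6.** *There is $\bar t\in(0,1)$ such that a cycle cannot fail if $t\le\bar t$, $\operatorname{dist}(\xi,\Lambda)\le t^2$, and $c_0\,\omega(\|z\|)\le t/(4p)$ in each of its steps. If $\omega(\tau)=O(\tau)$, then $\bar t$ can be chosen so that the last condition follows from the first two.*

*Proof.* Take $\hat\lambda\in\Lambda$ with $\|\xi-\hat\lambda\|\le t^2$. By (14), $\|P_W(\xi)-\hat\lambda\|\le t^2$. Hence every step of the cycle satisfies

$$\|w-\hat\lambda\|\le2t^2. \tag{19}$$

Choose $\bar t$ so that $2\bar t^2\le\delta_2$, $2c_0\bar t\le1/(4p)$, and $\|T^*\mu(\bar y,\lambda)\|\le1/\bar t$ for all $\lambda\in\Lambda$. By Lemma 4.3 and (14), the triple $(\hat\lambda,\hat\zeta,f(\bar x))$ satisfies every constraint defining $\Theta$. Thus $\Theta$ is never empty.

If $\omega(\tau)=O(\tau)$, then (12) and (19) give $\omega(\|z\|)=O(t^2)$, which proves the final claim. □

For the main result, let $N(\varepsilon)$ be the total number of multiplier steps that Algorithm 3.3 performs until it first produces an iterate with $V_k\le\varepsilon$.

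**Theorem 4.7.** *Let Assumption 4.1 hold, let $r$ and $\bar\rho$ be as in Lemma 4.2, and fix $\rho\ge\bar\rho$. Suppose that every multiplier step uses a minimizer of $\mathcal L_\rho(\cdot,w)$ over $B_r(\bar x)$. Then Algorithm 3.3 is well defined for every initial $w\in B$, and there is a constant $c$ with*

$$R(x^k,\lambda^k)\le V_k,\qquad\|x^k-\bar x\|^2\le cV_k,\qquad V_{k+1}\le V_k^2. \tag{20}$$

*If the algorithm stops, then $x^k=\bar x$ and $\lambda^k\in\mathcal M$. Otherwise the following hold.*

*(a) We have $x^k\to\bar x$, $\operatorname{dist}(\lambda^k,\mathcal M)\to0$, and*

$$N(\varepsilon)=o\big(\log(1/\varepsilon)\big)\quad\text{as }\varepsilon\downarrow0.$$

*(b) Suppose in addition that $f''$ and $G''$ are Lipschitz near $\bar x$, that $\Xi''$ is Lipschitz near $\bar y$, and that $C$ and $B$ are semialgebraic. Then the number of multiplier steps per iteration is bounded, and*

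$$N(\varepsilon)=O\big(\log\log(1/\varepsilon)\big).$$

*Moreover, there are $\lambda^*\in\mathcal M$ and $\beta>0$ with $\|x^k-\bar x\|+\|\lambda^k-\lambda^*\|=O(V_k^\beta)$. In particular, $(x^k,\lambda^k)$ converges R-quadratically.*

Part (a) is R-superlinear convergence with respect to the number of subproblems. For every $\vartheta\in(0,1)$ and all large $j$, the latest iterate available after $j$ subproblems satisfies $\|x^k-\bar x\|+R(x^k,\lambda^k)\le\vartheta^j$.

*Proof.* The set $W$ is nonempty by (14), and every cycle is finite by Lemma 4.5. If (S.3) never ended, there would be infinitely many steps with $\|u\|>\varepsilon_k$, contrary to Lemma 4.4. So the algorithm is well defined. The estimates (20) follow from (9), (12), and the choice of $\varepsilon_k$. They also settle the case of finite termination.

Assume from now on that the algorithm does not stop. We have $\varepsilon_0\le1/4$ and $\varepsilon_{k+1}=V_{k+1}^2\le\varepsilon_k^2$. Also $n\le k+1$ at the start of iteration $k$. Therefore

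$$\varepsilon_k\le2^{-2^{k+1}},\qquad t_k\le2^{-2^{k+1}/(k+1)}. \tag{21}$$

(a) The convergence statements follow from Lemma 4.4. Let $I$ be the set of iterations in which (S.3) is executed, and let $\xi^k$ be the center computed there. We first show that, if $I$ is infinite, then

$$\operatorname{dist}(\xi^k,\Lambda_0)\to0\qquad(k\in I,\ k\to\infty). \tag{22}$$

By John's theorem [10], $W$ is contained in its maximal ellipsoid dilated by the factor $m$ about the center. Since $\bar\lambda\in W$, we can write $\bar\lambda-\xi^k=\sum_i\gamma_ie_i$ with $\sum_i|\gamma_i|\le m^{3/2}$. Hence

$$\nu^k:=\xi^k+m^{-3/2}(\xi^k-\bar\lambda)\in\operatorname{conv}\{\xi^k\pm e_i:1\le i\le m\}.$$

A multiplier step is performed at each of the points $\xi^k\pm e_i$. Lemma 4.4 and the convexity of $\mathcal M_+\cap B$ thus give $\operatorname{dist}(\nu^k,\mathcal M_+\cap B)\to0$. Since $\xi^k=\alpha\bar\lambda+(1-\alpha)\nu^k$, (22) follows.

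Fix $\tau\in(0,\bar t\,]$. For large $k\in I$, we have $\varepsilon_k\le\tau$ and $\operatorname{dist}(\xi^k,\Lambda_0)\le\tau^4$. By Lemma 4.4, we also have $c_0\omega(\|z\|)\le\tau^2/(4p)$ in every step of iteration $k$. Let $i$ be the largest index with $t:=\varepsilon_k^{1/2^i}\le\tau$. Then $t>\tau^2$, so Lemma 4.6 shows that (S.3) ends no later than cycle $i$. Note that $2^i\le\log(1/\varepsilon_k)/\log(1/\tau)$.

Let $N_k$ be the number of multiplier steps in iteration $k$. By Lemma 4.5, step (S.2) needs at most $c_1(k+1)$ of them, and cycles $0,\dots,i$ of (S.3) together need at most $c_12^{i+1}$. Hence, for all large $k$,

$$N_k\le c_1(k+1)+2m+2c_1\frac{\log(1/\varepsilon_k)}{\log(1/\tau)}.$$

Since $\tau$ is arbitrary, (21) gives $N_k=o(\log(1/\varepsilon_k))$.

Now let $\varepsilon<1/2$, and let $k$ be the first index with $V_k\le\varepsilon$. For $j<k$ we have $\varepsilon_j\ge\varepsilon^2$, and $\log(1/\varepsilon_j)$ at least doubles from one iteration to the next. Thus $\sum_{j<k}\log(1/\varepsilon_j)\le4\log(1/\varepsilon)$, and so $N(\varepsilon)=1+\sum_{j<k}N_j=o(\log(1/\varepsilon))$.

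We note a consequence for later use. For large $k\in I$, the successful cycle has parameter at most $\tau$ and, by (14), starts within distance $\tau^4$ of $\Lambda_0$. Hence $\operatorname{dist}(\lambda^{k+1},\Lambda_0)\le\tau^4+\tau^2+\rho\varepsilon_k$. If $I$ is infinite, it follows that

$$\operatorname{dist}(\lambda^{k+1},\Lambda_0)\to0\qquad(k\in I,\ k\to\infty). \tag{23}$$

(b) By (1), the Lipschitz function

$$\pi(\nu):=\|\mathcal L'(\bar x,\nu)\|+\operatorname{dist}(\nu,\mathcal N_K(\bar y))$$

is semialgebraic. Its zero set in $B$ is $\mathcal M\cap B$. The Łojasiewicz inequality [2, Cor. 2.6.7] provides $c_2>0$ and $\beta_0\in(0,1]$ such that

$$\operatorname{dist}(\nu,\mathcal M\cap B)\le c_2\,\pi(\nu)^{\beta_0}\qquad\text{for all }\nu\in B.$$

In any multiplier step, $\mathcal L'(x,\lambda)=0$ and $\lambda=\Xi'(s)^*\mu$ with $\mu\in C^\circ$, where $\lambda$ and $\mu$ are uniformly bounded. Since $\Xi'(\bar y)^*\mu\in\mathcal N_K(\bar y)$, we get $\pi(\lambda)=O(\|z\|)$. By (7) and (12), $\pi(w)=O(\|z\|)=O(\|u\|^{1/2})$. It follows that $\operatorname{dist}(\lambda^k,\mathcal M\cap B)=O(\varepsilon_k^{\beta_0/4})$. Fix an integer $n^*>8/\beta_0$. Then

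$$\operatorname{dist}(\lambda^k,\mathcal M\cap B)\le\varepsilon_k^{2/n^*}\qquad\text{for all large }k. \tag{24}$$

We claim that $I$ is finite. Suppose not. By (21) and (23), there is $k_0$ such that $n\ge n^*$, $t_k\le\bar t$, and (24) hold for all $k\ge k_0$, and

$$\operatorname{dist}(\lambda^{k_0},\Lambda_0)\le\frac\delta2,\qquad\sum_{k\ge k_0}\big(3t_k^2+\rho\varepsilon_k\big)\le\frac\delta4 .$$

We show by induction on $k\ge k_0$ that (S.2) succeeds and $\|\lambda^{k+1}-\lambda^k\|\le3t_k^2+\rho\varepsilon_k$.

If this holds for $k_0,\dots,k-1$, then $\operatorname{dist}(\lambda^k,\Lambda_0)\le3\delta/4$. By (24), the point $\hat\lambda:=P_{\mathcal M\cap B}(\lambda^k)$ satisfies $\|\hat\lambda-\lambda^k\|\le t_k^2\le\delta/4$, so $\hat\lambda\in\Lambda\subseteq W$. The test in (S.2) is therefore passed, and the cycle succeeds by Lemmas 4.5 and 4.6. Its last step satisfies (19) and $\|u\|\le\varepsilon_k$, which gives the bound on $\|\lambda^{k+1}-\lambda^k\|$. This completes the induction and contradicts the assumption that $I$ is infinite.

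Thus $n$ is eventually equal to some $\bar n$, and $N_k\le c_1\bar n$ for large $k$. Since $V_k\le\varepsilon_{k-1}\le2^{-2^k}$ for $k\ge1$, the bound on $N(\varepsilon)$ follows.

Finally, for large $k$, the test in (S.2) and the definition of a cycle give

$$\|\lambda^{k+1}-\lambda^k\|\le2\varepsilon_k^{2/\bar n}+\rho\varepsilon_k .$$

As $\varepsilon_{k+1}\le\varepsilon_k/4$, the sequence $\{\lambda^k\}$ converges to some $\lambda^*$, with $\|\lambda^k-\lambda^*\|=O(\varepsilon_k^{1/\bar n})$. The limit lies in $\mathcal M$ by (a). In view of (20), we may take $\beta:=\min\{1/2,\,2/\bar n\}$. □

Under the hypotheses of Kanzow and Steck, part (a) requires no knowledge of a reduction.

**Corollary 4.8.** *Let $K$ be C²-cone reducible at $\bar y$, and let $\bar\lambda\in\mathcal M\cap B$ satisfy SOSC and SRC. Run Algorithm 3.3 with the trivial lifting $E=\{0\}$, and with $\rho$ and the minimizers as in Theorem 4.7. Then all conclusions of that theorem preceding part (b) remain valid, and $\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|=O(V_k)$.*

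*Proof.* Here $\Lambda=\{\bar\lambda\}$; put $\bar\mu:=\mu(\bar y,\bar\lambda)$. Completeness of the lifting was used only to represent the term $\langle\bar\mu,\Xi(s)\rangle$ in (16). It suffices to show that this term is $o(\|z\|^2)$ along multiplier steps with $z\to0$. Lemma 4.3 then holds with $\hat\zeta=0$ and a larger function $\omega$ that still tends to zero.

Consider steps with $0\ne z_j\to0$, and let $\mu_j:=\mu(s_j,\lambda_j)$. By (2), (3), and (9), $\|\mu_j-\bar\mu\|=O(\|z_j\|)$. Passing to a subsequence, we may assume that $\Xi(s_j)/\|z_j\|\to h\in C$ and $(\mu_j-\bar\mu)/\|z_j\|\to e$. From $\langle\mu_j,\Xi(s_j)\rangle=0$ we obtain $\langle\bar\mu,h\rangle=0$ and

$$0\le-\frac{\langle\bar\mu,\Xi(s_j)\rangle}{\|z_j\|^2}=\frac{\langle\mu_j-\bar\mu,\Xi(s_j)\rangle}{\|z_j\|^2}\to\langle e,h\rangle=\lim_j\frac{\langle\mu_j,h\rangle}{\|z_j\|}\le0 .$$

This proves the required estimate. The last assertion follows from (3) and (20). □

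## 5 Applications

We now give liftings that do not depend on the solution. Products of complete liftings are complete, so each factor of $K$ can be treated separately. At an interior point of a factor, the reduction with $Z=\{0\}$ makes every lifting complete. For the factors $\{0\}$ and $\mathbb R_-$, which describe equalities and inequalities, we take $\psi(y)=y$ and let $D$ be the factor itself.

### 5.1 Semidefinite Programming

Let $\mathcal S^l_+$ be the cone of positive semidefinite matrices of order $l$. For $Y\in\mathcal S^l_+$, choose a spectral decomposition $Y=\sum_i\sigma_ib_ib_i^T$ with $\sigma_1\ge\dots\ge\sigma_l$, and put

$$\psi_j(Y):=\sum_{i>j}\sigma_ib_ib_i^T,\qquad\psi:=(\psi_0,\dots,\psi_{l-1}),\qquad D:=(\mathcal S^l_+)^l .$$

Ties may be broken arbitrarily, since a lifting need not be continuous.

To verify completeness, let $\bar Y$ have rank $j<l$, and let the columns of $U$ be an orthonormal basis of its kernel. For symmetric $Y$ near $\bar Y$, the spectral projector $\Pi(Y)$ belonging to the $l-j$ smallest eigenvalues is analytic in $Y$. As in the standard construction (cf. [3, Sect. 3.4.4]), we compress $Y$ to this eigenspace:

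$$\Xi(Y):=U^T\,\Pi(Y)\,Y\,\Pi(Y)\,U,\qquad C:=\mathcal S^{l-j}_+ .$$

Since $\bar Y\Pi(\bar Y)=0$, we have $\Xi(\bar Y)=0$ and $\Xi'(\bar Y)A=U^TAU$, so the derivative is onto. The columns of $\Pi(Y)U$ form a basis of the range of $\Pi(Y)$, and the remaining eigenvalues of $Y$ are positive. Hence $Y\succeq0$ if and only if $\Xi(Y)\succeq0$. Finally, $\Xi(Y)=U^T\psi_j(Y)U$ for $Y\succeq0$ near $\bar Y$, which defines the required map $T$.

**Theorem 5.1.** *Let $K$ be a finite product of copies of $\{0\}$, $\mathbb R_-$, and semidefinite cones, with the lifting above. Suppose that SOSC holds at some multiplier in $B$, and choose $\rho$ and the minimizers as in Theorem 4.7. Then Algorithm 3.3 either stops at a KKT point or satisfies the conclusions of Theorem 4.7(a). In the latter case, the conclusions of Theorem 4.7(b) also hold if $f''$ and $G''$ are Lipschitz near $\bar x$ and $B$ is semialgebraic.*

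*Proof.* The lifting is complete at every point, with analytic $\Xi$ and semialgebraic $C$. Apply Theorem 4.7. □

The following variant of a standard degenerate problem (cf. [3, Example 4.54]) shows how slow the classical update can be under these hypotheses.

**Example 5.2.** Consider

$$\min\ x_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad\operatorname{diag}(x_1,x_2)\in\mathcal S^2_+,$$

and write $Y=-\lambda$. The solution is $\bar x=0$, its only multiplier is $\bar Y=\operatorname{diag}(1,0)$, and SOSC holds. The error bound (3) fails: at $x=0$ and $Y=(1,\tau)^T(1,\tau)$, the residual is $\tau^2$, whereas $\|Y-\bar Y\|\ge|\tau|$.

Run the classical method, in which each step uses the previous $\lambda$ as $w$, with any fixed $\rho>0$. Start from $Y^0\succeq0$ with $\|Y^0-\bar Y\|\le1/2$ and $Y^0_{12}\ne0$. The problem is convex, so $\|Y^k-\bar Y\|$ is nonincreasing [13], and $1/2\le Y^k_{11}\le3/2$. With $S:=\rho s\succeq0$, one step reads

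$$Y^{k+1}=Y^k-\rho\operatorname{diag}(x^{k+1})+S\succeq0,\qquad SY^{k+1}=0,\qquad x_2^{k+1}=Y^{k+1}_{22}.$$

Put $y_k:=Y^k_{12}$. The $(2,1)$ entry of $SY^{k+1}=0$ gives $y_k=y_{k+1}(1+S_{22}/Y^{k+1}_{11})$, so $0<|y_{k+1}|\le|y_k|$. If $S\ne0$, then $Y^{k+1}$ is singular, and $S_{22}\le(1+\rho)Y^{k+1}_{22}\le2(1+\rho)y_{k+1}^2$. In all cases,

$$y_{k+1}^{-2}\le y_k^{-2}\big(1+4(1+\rho)y_k^2\big)^2\le y_k^{-2}+O(1).$$

Therefore $x_2^k=Y^k_{22}\ge y_k^2/Y^k_{11}\ge c/k$ for some $c>0$ and all $k\ge1$.

The classical method thus needs $\Omega(1/\varepsilon)$ subproblems to achieve $\|x^k-\bar x\|\le\varepsilon$. If $B$ is a ball containing $-\bar Y$ and $\rho$ is fixed and sufficiently large, Algorithm 3.3 needs $O(\log\log(1/\varepsilon))$.

### 5.2 Second-Order Cone Programming

For $\mathcal Q=\{(y_0,y')\in\mathbb R\times\mathbb R^l:y_0\ge\|y'\|\}$, define

$$\psi(y):=(y,\ y_0-\|y'\|),\qquad D:=\mathcal Q\times\mathbb R_+ .$$

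**Theorem 5.3.** *Theorem 5.1 remains true if second-order cones, with this lifting, are admitted as factors of $K$.*

*Proof.* At the vertex, the first component of $\psi$ is a reduction to $\mathcal Q$. At any other boundary point, the second component is an analytic reduction to $\mathbb R_+$. In both cases, $T$ is a coordinate projection and $C$ is semialgebraic. Apply Theorem 4.7. □

## 6 Final Remarks

With a complete lifting and the multiplier estimates of Algorithm 3.3, SOSC at one multiplier in the safeguarding set suffices for R-superlinear convergence at every sufficiently large fixed penalty. The second-order hypothesis is close to necessary. Suppose that a fixed-penalty method uses bounded estimates and minimizers over a fixed ball around $\bar x$, and that it achieves $x_j\to\bar x$ and $u_j\to0$. The second half of the proof of Lemma 4.4 does not use SOSC and shows that $\mathcal M_+\ne\emptyset$. Our hypothesis is the strict form of this condition.

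The result has three limitations. First, the rate concerns the outer iterates with all subproblems counted. The residuals inside a cycle need not decrease, so we do not claim the step-by-step contraction of [11]. Second, the analysis assumes exact solutions of the subproblems and of the auxiliary convex programs, and it does not count the cost of the latter. Third, the constants depend on the problem and on the dimension $p$, and we make no claim about practical efficiency.
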